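# SHRINKING STEPS IN THE SIMULATED ANNEALING PROCESS: A SHARP CONDITION FOR HÖLDER ENERGIES ON THE CUBE

Claude

*Autonomous unpublished manuscript*

## 0. Introduction

On a continuous domain the trial steps of simulated annealing are often shortened as the temperature falls. The framework of Haario and Saksman [7], [8] allows for this, since every step has its own symmetric generating distribution. In [8, Section 4] these distributions are supposed to vary slowly, and it is shown that a normal or uniform distribution of width $\sigma$ on a cube must be iterated about $\sigma^{-2}$ times to bring the coefficient of ergodicity below a given level. Other convergence theorems for shrinking steps stay in this diffusive range. Gelfand and Mitter [4] use normal steps with variance of order $1/(n\log\log n)$ for smooth energies. Gerber and Bornn [5, Theorem 1] require global lower bounds for the densities, with a divergent sum. In both cases the mean square step lengths are not summable.

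Here we give up slow variation and ask how fast the widths may decrease when the generating distributions can be chosen freely. The answer depends on the regularity of the energy. Let the state space be $[0,1]^N$, let $0<\alpha\le1$, and let the $n$th trial step have length at most $\sigma_n$, where $\sigma_n$ decreases to zero. We prove that the generating distributions and the temperatures can be chosen so that the minimum of every $\alpha$-Hölder energy is found, in probability, if and only if

$$\sum_n\sigma_n^{2-\alpha}=\infty .$$

Theorem 1.2 gives the exact condition for prescribed decreasing temperatures as well. Thus Lipschitz energies admit the widths $1/n$, whereas the normal and uniform distributions of [8] need $\sum\sigma_n^2=\infty$ even for smooth energies. For power law widths and logarithmic cooling in the admissible range we also obtain weak convergence of the process, whenever the equilibrium distributions converge weakly.

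That persistent motion can replace $\sigma^{-2}$ by $\sigma^{-1}$ is a known idea. Gustafson [6] and Diaconis, Holmes and Neal [3] add a direction variable to the state, and Monmarché [10] anneals smooth energies with a velocity variable in continuous time. Our construction stores the direction in the position itself. It is modelled on the even–odd swaps of Okabe et al. [12], whose speed was related to the rejection rates by Syed et al. [13]. A different effect of roughness on Metropolis steps, in high dimension, was found by Vogrinc and Kendall [14]. The $L^2$ method of Section 4 goes back to Holley and Stroock [9], and we use it with increasing invariant measures as in [2] and [11]. What appears to be new is the criterion itself, and especially the proof that no generating distributions of the given widths can do better.

## 1. The process and the main result

Let $(\mathscr S,\mathscr A,m)$ be a probability space. Following [8], we call a transition probability function (t.p.f.) $Q$ a *generating distribution* if the measure $m(dx)Q(x,dy)$ is symmetric. An *energy function* is a bounded measurable $f\ge0$ with $\operatorname{ess\,inf}f=0$, and $\Delta f=\sup f$. The temperatures $T_n$ are always positive, nonincreasing and tend to zero. We write $\beta_n=1/T_n$.

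Given generating distributions $Q_n$, the simulated annealing process $(X_n)$ has the transition probabilities

$$P_n(x,A)=\int_Aq_n(x,y)\,Q_n(x,dy)+\chi_A(x)\int\bigl(1-q_n(x,y)\bigr)Q_n(x,dy),$$

where $q_n(x,y)=\min\{1,e^{\beta_n(f(x)-f(y))}\}$. We put $P^{(k,n)}=P_{k+1}\cdots P_n$ and denote the distribution of $X_n$ by $\mu_n$. The equilibrium distribution of $P_n$ is $\pi_n=e^{-\beta_nf}m/\mathscr L_f(\beta_n)$, where $\mathscr L_f(\beta)=\int e^{-\beta f}dm$. Norms of measures are total variation norms.

The process *converges to the minimum* if $f(X_n)\to0$ in probability for every $\mu_0$. It is *trapped* if, for $\mu_0=m$ and some $b>0$,

$$\mathbf P\{f(X_n)\ge b\text{ for all large }n\}>0 .$$

Theorems 2.1 and 4.1 hold in any state space. Elsewhere $\mathscr S=[0,1]^N$, $m$ is the Lebesgue measure and $|\cdot|$ is the maximum norm.

**Definition 1.1.** A generating distribution $Q$ has *width at most* $\sigma$ if $Q(x,\{y:|y-x|\le\sigma\})=1$ for every $x$. For $0<\alpha\le1$, the class $C^\alpha$ consists of the energy functions that satisfy $|f(x)-f(y)|\le L|x-y|^\alpha$ with some constant $L$.

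The sequence $(\sigma_n)$ is always positive, nonincreasing and tends to zero.

**Theorem 1.2.** *Let $0<\alpha\le1$ and $0<D\le\infty$, and consider the condition*

$$\sum_n\sigma_n^{2-\alpha}e^{-c/T_n}=\infty\qquad\text{for every }c\in\,]0,D[. \tag{1.1}$$

a) *If* (1.1) *holds, there are generating distributions $Q_n$ of width at most $\sigma_n$ such that the process converges to the minimum for every $f\in C^\alpha$ with $\Delta f<D$.*

b) *If* (1.1) *fails, there is an $f\in C^\alpha$ with $\Delta f<D$ such that the process is trapped for every choice of generating distributions $Q_n$ of width at most $\sigma_n$.*

In a) the $Q_n$ depend on $\alpha$, $(\sigma_n)$ and $(T_n)$, but not on $f$. In b) they may be designed with full knowledge of $f$.

**Corollary 1.3.** *There exist temperatures and generating distributions of width at most $\sigma_n$ for which the process converges to the minimum for every $f\in C^\alpha$ if and only if $\sum\sigma_n^{2-\alpha}=\infty$.*

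*Proof.* Part b) gives the necessity. If $S_n=\sum_{j\le n}\sigma_j^{2-\alpha}\to\infty$, choose $\beta_n=\log\log(3+S_n)$. The $n$th partial sum in (1.1) is then at least $S_n(\log(3+S_n))^{-c}$, so a) applies with $D=\infty$. ∎

Two tools serve in both halves of the proof. For $a\in\mathbf R$ let

$$\nu_n^a=e^{\beta_n(a-f)}m .$$

Then $P_n$ is reversible with respect to $\nu_n^a$. As $n$ grows, $\nu_n^a$ increases on $\{f\le a\}$ and decreases to zero on $\{f>a\}$. Hence

$$\sum_{j>k}\|(\nu_{j-1}^a-\nu_j^a)^+\|=\nu_k^a\{f>a\}=:\epsilon_k(a)\xrightarrow[k\to\infty]{}0 . \tag{1.2}$$

Secondly, for a t.p.f. $R$ and a bounded function $\varphi$ we write

$$\operatorname{Var}_R\varphi(x)=R(\varphi^2)(x)-(R\varphi(x))^2=\min_t\int(\varphi(y)-t)^2R(x,dy).$$

The last expression shows that $R\ge\kappa R'$ implies $\operatorname{Var}_R\varphi\ge\kappa\operatorname{Var}_{R'}\varphi$. The variance with respect to $m$ is denoted by $\operatorname{Var}_m\varphi$.

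## 2. Trapping by a rough barrier

The generating distributions may be deterministic, so the only randomness we can count on is that of the acceptance step. The following theorem uses nothing else.

**Theorem 2.1.** *Let $A\subset\Omega$ be measurable sets with $m(A)>0$. Let $0<b\le a$, and assume that $f\ge b$ on $\Omega$ and $f\le a$ on $A$. Suppose that for all large $n$ there are measurable functions $g_n\colon\mathscr S\to[0,1]$, equal to $1$ on $A$ and to $0$ outside $\Omega$, such that*

(i) $\sum_n\int|g_n-g_{n-1}|\,d\nu_n^a<\infty$;

(ii) *$g_n(x)=g_n(y)$ for $m(dx)Q_n(x,dy)$-almost all $(x,y)\notin\Omega\times\Omega$;*

(iii) *$\sum_nK_n<\infty$, where, with the convention $0/0=0$,*

$$K_n=e^{\beta_n(2a-b)}\iint\frac{(g_n(x)-g_n(y))^2}{|e^{\beta_nf(x)}-e^{\beta_nf(y)}|}\,m(dx)Q_n(x,dy).$$

*Then the process is trapped.*

*Proof.* Fix a large $k$ and $n>k$. Define $\varphi_n=\chi_\Omega$ and $\varphi_{j-1}=\chi_\Omega P_j\varphi_j$ for $k<j\le n$. Thus $\varphi_k(x)$ is the probability that $X_k,\dots,X_n\in\Omega$, given $X_k=x$. Put

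$$V_j=\int(\varphi_j^2-\varphi_{j-1}^2)\,d\nu_j^b .$$

The measures $\nu_j^b$ decrease on $\Omega$, so summation by parts gives

$$\sum_{j=k+1}^nV_j\le\nu_n^b(\Omega)+\sum_{j=k+1}^n(\nu_{j-1}^b-\nu_j^b)(\Omega)=\nu_k^b(\Omega)\le1. \tag{2.1}$$

We have $\nu_j^bP_j=\nu_j^b$, and $q(s-t)^2+(1-q)(s'-t)^2\ge q(1-q)(s-s')^2$ for $0\le q\le1$. Therefore

$$V_j\ge\int_\Omega\operatorname{Var}_{P_j}\varphi_j\,d\nu_j^b\ge\int_\Omega\nu_j^b(dx)\int q_j(1-q_j)\bigl(\varphi_j(x)-\varphi_j(y)\bigr)^2Q_j(x,dy). \tag{2.2}$$

Consider the Dirichlet form

$$\mathscr E_j(g,\varphi)=\int g\,(\varphi-P_j\varphi)\,d\nu_j^a=\tfrac12\iint\bigl(g(x)-g(y)\bigr)\bigl(\varphi(x)-\varphi(y)\bigr)q_j(x,y)\,\nu_j^a(dx)Q_j(x,dy).$$

By (ii) and (iii), only pairs in $\Omega\times\Omega$ with $f(x)\ne f(y)$ contribute when $g=g_j$. By symmetry we may drop the factor $\frac12$ and integrate over those with $f(x)<f(y)$. For such pairs

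$$\frac{q_j(x,y)}{1-q_j(x,y)}\,e^{-\beta_jf(x)}=\frac1{e^{\beta_jf(y)}-e^{\beta_jf(x)}}.$$

As $\nu_j^a=e^{\beta_j(a-b)}\nu_j^b$, the Cauchy–Schwarz inequality and (2.2) yield

$$\mathscr E_j(g_j,\varphi_j)^2\le V_jK_j. \tag{2.3}$$

Let $\psi_j=1-\varphi_j$. On $\Omega$ we have $\psi_{j-1}=\psi_j+\varphi_j-P_j\varphi_j$, and hence

$$\int g_{j-1}\psi_{j-1}\,d\nu_{j-1}^a\le\int g_j\psi_j\,d\nu_j^a+\mathscr E_j(g_j,\varphi_j)+\int|g_j-g_{j-1}|\,d\nu_j^a+\|(\nu_{j-1}^a-\nu_j^a)^+\|.$$

We sum over $j$, noting that $g_n\psi_n=0$ and that $\nu_k^a\ge m$ on $A$. By (1.2), (2.1) and (2.3),

$$\int_A\psi_k\,dm\le\Bigl(\sum_{j>k}K_j\Bigr)^{1/2}+\sum_{j>k}\int|g_j-g_{j-1}|\,d\nu_j^a+\epsilon_k(a).$$

The right hand side does not depend on $n$, and it is at most $m(A)/2$ if $k$ is large. Then $\int\varphi_k\,dm\ge m(A)/2$.

Finally let $\mu_0=m$. The measures $\nu_j^0\le m$ decrease, so induction gives $\mu_k\ge\nu_k^0\ge e^{-\beta_k\Delta f}m$. Letting $n\to\infty$, we see that the process stays in $\Omega$ from time $k$ on with probability at least $e^{-\beta_k\Delta f}m(A)/2$. ∎

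To make $K_n$ small we need a function that changes across a short step only if the energy does. A rough energy provides one.

**Lemma 2.2.** *Let $F$ be continuous on $J=[u,v]$, and divide $J$ into $M$ equal closed intervals. Suppose that the oscillation of $F$ on each of them is at least $3h>0$, and that $|F(s)-F(t)|\le h$ whenever $|s-t|\le\sigma$. Then there is a function $G\colon\mathbf R\to[0,1]$ with the following properties.*

(i) *$G=0$ on $]-\infty,u]$, $G=1$ on $[v,\infty[$, and $|G(t)-(t-u)/(v-u)|\le1/M$ on $J$.*

(ii) *Let $|s-t|\le\sigma$. Then $|G(s)-G(t)|\le|F(s)-F(t)|/(Mh)$ if $s,t\in J$, and $G(s)=G(t)$ otherwise.*

*Proof.* In the $i$th interval choose $s_i<t_i$ and a sign $e_i$ with $e_i(F(t_i)-F(s_i))\ge3h$. Let $G_i=0$ to the left of $s_i$ and $G_i=1$ to the right of $t_i$. On $[s_i,t_i]$ put

$$G_i(t)=\max\bigl\{0,\min\{1,\ e_i(F(t)-F(s_i))/h-1\}\bigr\}.$$

The hypothesis on $\sigma$ shows that $t_i-s_i>\sigma$, that $G_i=0$ on $]-\infty,s_i+\sigma]$, and that $G_i=1$ on $[t_i-\sigma,\infty[$. So if $0<|s-t|\le\sigma$, then $G_i(s)=G_i(t)$ unless both points lie in $[s_i,t_i]$. This happens for at most one $i$, and then $|G_i(s)-G_i(t)|\le|F(s)-F(t)|/h$. The function $G=M^{-1}\sum_iG_i$ has the required properties. ∎

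**Theorem 2.3.** *Let $f(x)=F(x_1)$ be a continuous energy function, and let $J=[u,v]\subset\,]0,1]$ satisfy*

$$b=\min_{[0,v]}F>0,\qquad H=\min_JF-b>0 .$$

*Let $0<\alpha\le\alpha'\le1$ and $c_0>0$. Suppose that $F$ is $\alpha$-Hölder on $J$, and that for all large $j$ its oscillation on each of the $2^j$ equal parts of $J$ is at least $c_02^{-j\alpha'}$. Put $p=\alpha(2-\alpha')/\alpha'$. If*

$$\sum_n\sigma_n^{\,p}e^{-c\beta_n}<\infty\qquad\text{for some }c\in[0,H[,$$

*then the process is trapped for all generating distributions $Q_n$ of width at most $\sigma_n$.*

*Proof.* We apply Theorem 2.1 with

$$a=b+\tfrac12(H-c),\qquad\Omega=\{x_1\le v\},\qquad A=\{x_1<u,\ f\le a\}.$$

The value $b$ is attained in $[0,u[$, so $m(A)>0$.

Let $L$ be the Hölder constant and $h_j=c_02^{-j\alpha'}/3$. Denote by $G^{(j)}$ the function of Lemma 2.2 for $M=2^j$, $h=h_j$ and $\sigma=(h_j/L)^{1/\alpha}$. For large $n$ let $j(n)$ be the largest $j$ with $h_j\ge L\sigma_n^\alpha$, and set $g_n(x)=1-G^{(j(n))}(x_1)$. The sequence $j(n)$ is nondecreasing and unbounded, and $2^{-j(n)}\le\text{const}\cdot\sigma_n^{\alpha/\alpha'}$.

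The difference $g_n-g_{n-1}$ vanishes unless $j(n)\ne j(n-1)$, and then it is bounded by $2\cdot2^{-j(n-1)}$. It is supported in $\{x_1\in J\}$, where $\nu_n^a\le m$. This gives condition (i). Condition (ii) follows from Lemma 2.2.

For (iii), let $|x-y|\le\sigma_n$ and $g_n(x)\ne g_n(y)$, and write $j=j(n)$. Then $x_1,y_1\in J$, so that

$$|e^{\beta_nf(x)}-e^{\beta_nf(y)}|\ge\beta_ne^{\beta_n(b+H)}|f(x)-f(y)|,\qquad\frac{(g_n(x)-g_n(y))^2}{|f(x)-f(y)|}\le\frac{|f(x)-f(y)|}{4^jh_j^2}\le\frac1{4^jh_j}.$$

Since $2a-2b-H=-c$, we obtain

$$K_n\le\text{const}\cdot T_ne^{-c\beta_n}2^{-j(2-\alpha')}\le\text{const}\cdot\sigma_n^{\,p}e^{-c\beta_n}.\qquad∎$$

*Proof of Theorem* 1.2.b. For $\alpha=1$ let $W(t)=t$. For $\alpha<1$ let $W$ be the Takagi–Landsberg function

$$W(t)=\sum_{l\ge0}2^{-l\alpha}\operatorname{dist}(2^lt,\mathbf Z).$$

It is $\alpha$-Hölder, because $|W(s)-W(t)|\le\sum_l2^{-l\alpha}\min\{1,2^l|s-t|\}$. On a dyadic interval of length $2^{-j}$ the terms with $l<j$ are affine, and those with $l>j$ vanish at the ends and at the midpoint. So the value of $W$ at the midpoint exceeds the mean of the end values by $2^{-j\alpha}/2$. For every $\alpha\le1$, then, the oscillation of $W$ on such an interval is at least $2^{-j\alpha}/2$.

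Suppose that the series (1.1) converges for some $c\in\,]0,D[$. Choose $H>c$ and $b,\eta>0$ with $b+H+\eta\max_{[0,1]}W<D$. Define

$$F(t)=b+H+\eta W(3t-1)\qquad\text{on }J=[\tfrac13,\tfrac23],$$

put $F(0)=b$ and $F(1)=0$, and interpolate linearly. Then $f(x)=F(x_1)$ belongs to $C^\alpha$ and $\Delta f<D$. Theorem 2.3 applies with $\alpha'=\alpha$ and $p=2-\alpha$. ∎

**Remark.** Only the first coordinate of the steps entered the proof. Theorem 2.3 therefore holds on $[0,1]\times\mathscr V$ for any probability space $\mathscr V$, with arbitrary symmetric moves in $\mathscr V$. Auxiliary variables of this kind, such as the direction in the guided walk [6] with bounded increments, do not improve the exponent.

For the customary generating distributions the obstruction comes earlier.

**Proposition 2.4.** *Let $0\le\lambda<1$. Suppose that $\int\varphi\,Q_n\varphi\,dm\ge-\lambda\int\varphi^2dm$ for all $n$ and all $\varphi\in L^2(m)$, and that*

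$$\sum_n\iint|x-y|^2\,m(dx)Q_n(x,dy)<\infty .$$

*Then the process is trapped for some $C^\infty$ energy function, whatever the temperatures.*

*Proof.* Take a smooth energy function equal to $b>0$ on $A=\{x_1\le\frac13\}$ and at least $b$ on $\Omega=\{x_1\le\frac23\}$. Let $a=b$. Let every $g_n$ be the same Lipschitz function $g\colon\mathscr S\to[0,1]$, equal to $1$ on $A$ and to $0$ outside $\Omega$. In the proof of Theorem 2.1 we need only establish (2.3) with some summable sequence $K_j$.

Write $\nu_j^b=wm$. By a device familiar from [1],

$$\int\varphi\,P_j\varphi\,d\nu_j^b\ge\iint\varphi(x)\varphi(y)\min\{w(x),w(y)\}\,m(dx)Q_j(x,dy)=\int_0^\infty\!\!\int\varphi^t\,Q_j\varphi^t\,dm\,dt\ge-\lambda\int\varphi^2d\nu_j^b,$$

where $\varphi^t=\varphi\chi_{\{w>t\}}$. So the self-adjoint operator $\chi_\Omega P_j$ on $L^2(\Omega,\nu_j^b)$ has its spectrum in $[-\lambda,1]$. On this interval $1-t^2\ge(1-\lambda)(1-t)$, whence $V_j\ge(1-\lambda)\mathscr E_j(\varphi_j,\varphi_j)$. Thus (2.3) holds with $K_j=\mathscr E_j(g,g)/(1-\lambda)$.

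If $g(x)\ne g(y)$, one of the two points lies in $\Omega$, so $\min\{w(x),w(y)\}\le1$. Hence $K_j\le\text{const}\cdot\iint|x-y|^2m(dx)Q_j(x,dy)$, which is summable. ∎

The reflected distributions of [8, Theorem 4.3] have the eigenfunctions $\prod_i\cos\pi k_ix_i$. The eigenvalues are positive in the normal case, and at least $-1/\pi$ in the uniform case (see Section 3). So the proposition applies to them whenever their widths are square summable.

## 3. Products of generating distributions of small width

Reflection at the boundary is described by the folding map $\Theta(t)=\operatorname{dist}(t,2\mathbf Z)$, applied to each coordinate. Let $U_\ell(x,\cdot)$ be the distribution of $\Theta(x+\xi)$, where $\xi$ is uniform on $[-\ell,\ell]^N$. This is a generating distribution of width at most $\ell$, and $U_\ell(x,\cdot)\ll m$.

The functions $\prod_i\cos\pi k_ix_i$, with integers $k_i\ge0$, form an orthogonal basis of eigenfunctions of $U_\ell$. The eigenvalues are $\prod_i\sin(\pi k_i\ell)/(\pi k_i\ell)$, a factor with $k_i=0$ being $1$. We have $0\le\sin t/t\le1-t^2/\pi^2$ for $0<t\le\pi$, and $|\sin t/t|\le1/\pi$ for $t\ge\pi$. Consequently

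$$\int\operatorname{Var}_{U_\ell}\varphi\,dm=\int\varphi^2dm-\int(U_\ell\varphi)^2dm\ge\tfrac12\min\{1,\ell\}^2\operatorname{Var}_m\varphi . \tag{3.1}$$

The next theorem shows that widths can be made to add up linearly.

**Theorem 3.1.** *Let $\sigma_1\ge\dots\ge\sigma_r>0$. There are generating distributions $Q_j$ of width at most $\sigma_j$ and a number $\ell\ge\frac18(\sigma_1+\dots+\sigma_r)$ such that*

$$Q_1Q_2\cdots Q_r\ge16^{-N}U_\ell .$$

*Proof.* We may assume that $N=1$, since in general the coordinates can be moved independently. Put $Q_1=U_{\sigma_1}$. If $\sigma_1\ge\sigma_2+\dots+\sigma_r$, we take $\ell=\sigma_1$ and let the other $Q_j$ be the identity.

Otherwise choose a large integer $M$ and odd multiples $s_j$ of $1/M$ with $\sigma_j/4\le s_j\le\sigma_j/2$, for $2\le j\le r$. Then $\ell=s_2+\dots+s_r$ satisfies the asserted bound, and $\ell\ge\sigma_1/4$.

Let $\omega(t)$ be the sign of $\sin\pi Mt$, with $\operatorname{sign}0=0$, and define

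$$\tau_j(t)=t+(-1)^js_j\,\omega(t),\qquad t\in\mathbf R .$$

Since $Ms_j$ is odd, $\omega(\tau_j(t))=-\omega(t)$. So $\tau_j$ is an involution, which interchanges the open cells of the grid $\mathbf Z/M$ in pairs by translations. It commutes with $t\mapsto-t$ and $t\mapsto t+2$, whence $\Theta\circ\tau_j\circ\Theta=\Theta\circ\tau_j$. It follows that $\Theta\circ\tau_j$ is a measure preserving involution of $[0,1]$ that moves points by at most $s_j$. Thus

$$Q_j(x,\cdot)=\theta_j\delta_x+(1-\theta_j)\delta_{\Theta(\tau_j(x))},\qquad\theta_j=\frac{s_j}{2\ell},$$

is a generating distribution of width at most $\sigma_j$.

The measure $Q_1\cdots Q_r(x,\cdot)$ is the distribution of $\Theta(Z)$, where $Z$ is obtained as follows. Take $Y$ uniform on $[x-\sigma_1,x+\sigma_1]$. Then, for $j=2,\dots,r$, independently pause with probability $\theta_j$ and otherwise apply $\tau_j$.

Let $E_i$ be the event that the only pause occurs at step $i$. As $\sum\theta_j=\frac12$, we have $\mathbf P(E_i)\ge s_i/(4\ell)$. On $E_i$ the point moves in the direction $\omega(Y)$ before the pause and in the opposite direction after it. Hence

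$$Z=Y+d_i\,\omega(Y),\qquad d_i=\sum_{2\le j<i}s_j-\sum_{j>i}s_j,\qquad\omega(Z)=(-1)^r\omega(Y).$$

The map $Y\mapsto Z$ is a measure preserving bijection. So the conditional density of $Z$ at a point $z\notin\mathbf Z/M$ equals $1/(2\sigma_1)$ provided that $|z'-d_i|\le\sigma_1$, where $z'=(-1)^r\omega(z)(z-x)$.

Now let $|z-x|\le\ell$, so that $|z'|\le\ell$. The intervals $[d_i-s_i,d_i+s_i]$ tile $[-\ell,\ell]$. Those that meet $[z'-\sigma_1/2,z'+\sigma_1/2]$ have total length at least $\min\{\sigma_1/2,2\ell\}=\sigma_1/2$, and each of them has $|z'-d_i|\le\sigma_1$. The sum of the corresponding $s_i$ is thus at least $\sigma_1/4$. Therefore the density of $Z$ at $z$ is at least

$$\frac1{2\sigma_1}\cdot\frac1{4\ell}\cdot\frac{\sigma_1}4=\frac1{16}\cdot\frac1{2\ell}.$$

Applying $\Theta$ completes the proof. ∎

**Remark.** For $\ell\ge1$ we have $U_\ell(x,\cdot)\ge2^{-N}m$. So $r\ge8/\varepsilon$ suitable generating distributions of width at most $\varepsilon$ have a product whose coefficient of ergodicity is at most $1-32^{-N}$. For $r<1/(2\varepsilon)$ the coefficient is always $1$, as one sees by starting from opposite corners. Without slow variation, the exponent $-2$ in [8, (4.4)] thus becomes $-1$.

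## 4. The convergence of the process

**Theorem 4.1.** *Let $1\le n_0<n_1<\cdots$. Suppose that there are t.p.f.'s $R_i$ and numbers $\kappa_i,\lambda_i\in[0,1]$, $i\ge1$, such that*

(i) *$P^{(n_{i-1},n_i)}\ge\kappa_iR_i$, and $R_i(x,\cdot)\ll m$ for every $x$;*

(ii) *$\int\operatorname{Var}_{R_i}\varphi\,dm\ge\lambda_i\operatorname{Var}_m\varphi$ for all bounded measurable $\varphi$;*

(iii) *the numbers $w_i=\kappa_i\lambda_ie^{-\beta_{n_i}\Delta f}$ satisfy $\sum_iw_ie^{-\eta\beta_{n_i}}=\infty$ for some $\eta>0$.*

*Then the process converges to the minimum.*

*Proof.* The measures $\rho_n=\nu_n^{\Delta f}$ increase, and $m\le\rho_n\le e^{\beta_n\Delta f}m$. By induction $\rho_kP^{(k,n)}\le\rho_n$. Put $v_n(\varphi)=\min_t\int(\varphi-t)^2d\rho_n$.

Let $R=P^{(n_{i-1},n_i)}$, and let $t$ attain the minimum in $v_{n_i}(\varphi)$. Since $(R\varphi-t)^2=R((\varphi-t)^2)-\operatorname{Var}_R\varphi$, conditions (i) and (ii) give

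$$v_{n_{i-1}}(R\varphi)\le v_{n_i}(\varphi)-\kappa_i\lambda_i\operatorname{Var}_m\varphi\le(1-w_i)\,v_{n_i}(\varphi).$$

For $|\varphi|\le1$ and $i<j$, iteration yields

$$\operatorname{Var}_m\bigl(P^{(n_i,n_j)}\varphi\bigr)\le\exp\Bigl(\beta_{n_j}\Delta f-\sum_{l=i+1}^jw_l\Bigr).$$

Hence, for probability measures $\mu,\mu'\le Bm$ and $n\ge n_j$,

$$\|(\mu-\mu')P^{(n_i,n)}\|\le B\exp\Bigl(\tfrac12\beta_{n_j}\Delta f-\tfrac12\sum_{l=i+1}^jw_l\Bigr). \tag{4.1}$$

Let $\Gamma_j=w_1+\dots+w_j$. If we had $\Gamma_j\le K\beta_{n_j}$ for some $K>0$ and all $j$, the series in (iii) would be at most $\sum_jw_je^{-\eta\Gamma_j/K}\le K/\eta$. So $\Gamma_j/\beta_{n_j}$ is unbounded, and the right hand side of (4.1) tends to zero along a subsequence of $j$. By approximation, $\|(\mu-\mu')P^{(n_i,n)}\|\to0$ for each fixed $i$ and all probability measures $\mu,\mu'\ll m$.

Each $P_n$ preserves absolute continuity, having an invariant measure equivalent to $m$. By (i), the mass $z_i$ of the singular part of $\mu_{n_i}$ therefore satisfies $z_i\le(1-\kappa_i)z_{i-1}$. As $\sum\kappa_i=\infty$, we have $z_i\to0$. Replacing the singular part by $z_im$, we obtain

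$$\limsup_{n\to\infty}\|\mu_n-\pi_{n_i}P^{(n_i,n)}\|\le2z_i. \tag{4.2}$$

Let $a>0$. For large $k$ we have $\mathscr L_f(\beta_k)\ge m\{f\le a/2\}e^{-\beta_ka/2}\ge e^{-\beta_ka}$, that is, $\pi_k\le\nu_k^a$. Moreover

$$\nu_k^aP^{(k,n)}=\nu_n^a+\sum_{j=k+1}^n(\nu_{j-1}^a-\nu_j^a)P^{(j-1,n)}.$$

By (1.2), $\pi_kP^{(k,n)}\{f>a\}\le2\epsilon_k(a)$ for all $n>k$. Together with (4.2) this gives

$$\limsup_{n\to\infty}\mu_n\{f>a\}\le2z_i+2\epsilon_{n_i}(a)$$

for all large $i$, and the bound tends to zero. ∎

*Proof of Theorem* 1.2.a. We divide time into blocks short enough that a whole block is fairly likely to pass without a rejection. Let $n_0=1$, and let $Q_1$ be the identity. Let $n_i$ be the least $n>n_{i-1}$ with

$$\sum_{j=n_{i-1}+1}^n\sigma_j^\alpha\ge T_n .$$

Write $I_i=\{n_{i-1}+1,\dots,n_i\}$ and $S_i=\sum_{j\in I_i}\sigma_j^\alpha$. By minimality,

$$T_{n_i}\le S_i\le T_{n_i-1}+\sigma_{n_i}^\alpha\xrightarrow[i\to\infty]{}0 .$$

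On each block $I_i$ choose the generating distributions by Theorem 3.1. Their product is at least $16^{-N}U_{\ell_i}$, where

$$\ell_i\ge\tfrac18\sum_{j\in I_i}\sigma_j\ge\tfrac18\sigma_{n_i}^{1-\alpha}T_{n_i}.$$

Let $f\in C^\alpha$ have Hölder constant $L$. A trial step at time $j$ is accepted with probability at least $\exp(-L\beta_j\sigma_j^\alpha)$, so $P_j\ge\exp(-L\beta_j\sigma_j^\alpha)Q_j$. In view of (3.1), conditions (i) and (ii) of Theorem 4.1 hold with

$$R_i=U_{\ell_i},\qquad\kappa_i=16^{-N}e^{-LS_i\beta_{n_i}},\qquad\lambda_i=\tfrac12\min\{1,\ell_i\}^2 .$$

Let $c=\Delta f+2\eta$ with $\eta>0$. Since $S_i\to0$, we have $\kappa_i\lambda_i\ge\sigma_{n_i}^{2-2\alpha}e^{-\eta\beta_{n_i}}$ and $S_{i+1}\le1$ for large $i$. For such $i$, the monotonicity of $\sigma_j$ and $\beta_j$ gives

$$w_ie^{-\eta\beta_{n_i}}\ge\sigma_{n_i}^{2-2\alpha}e^{-c\beta_{n_i}}S_{i+1}\ge\sum_{j\in I_{i+1}}\sigma_j^{2-\alpha}e^{-c\beta_j}. \tag{4.3}$$

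If $\Delta f<D$, we may take $c<D$, and (iii) follows from (1.1). ∎

For $\sigma_n=n^{-\gamma}$ and $T_n=C/\log(n+2)$, condition (1.1) reads

$$(2-\alpha)\gamma+D/C\le1 .$$

In this case the process also follows the equilibrium distributions.

**Theorem 4.2.** *Let $\sigma_n=n^{-\gamma}$ and $T_n=C/\log(n+2)$ with $\gamma,C>0$, and let $Q_n$ be as constructed above. If $f\in C^\alpha$ and $(2-\alpha)\gamma+\Delta f/C<1$, then $\|\mu_n-\pi_n\|\to0$ for every initial distribution. In particular $\mu_n$ converges weakly whenever $\pi_n$ does, and to the same limit.*

*Proof.* Choose $c>\Delta f$ with $\theta=1-(2-\alpha)\gamma-c/C>0$. Since $\alpha\gamma<1$, the definition of the blocks gives $n_{i+1}\le2n_i$ for large $i$.

For large $n$, let $i$ and $j$ be the largest indices with $n_i\le n/4$ and $n_j\le n$. Then $n_i>n/8$, $n_{i+1}\le n/2$ and $n_{j+1}>n$. By (4.3),

$$\sum_{l=i+1}^jw_l\ge\sum_{n/2<l\le n}\sigma_l^{2-\alpha}e^{-c\beta_l}\ge\text{const}\cdot n^\theta .$$

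Let $\varepsilon>0$. The singular masses tend to zero, so there are $k$, $B\ge1$ and a probability measure $\mu'\le Bm$ with $\|\mu_k-\mu'\|\le\varepsilon$. Both $\mu'P^{(k,n_i)}$ and $\pi_{n_i}$ are at most $Be^{\beta_n\Delta f}m$, and $e^{\beta_n\Delta f}$ grows like a power of $n$. Therefore (4.1) gives

$$\limsup_{n\to\infty}\|\mu_n-\pi_{n_i}P^{(n_i,n)}\|\le\varepsilon .$$

By [8, Theorem 2.2], $\sum_{l=k+1}^n\|\pi_l-\pi_{l-1}\|\le2\log(\mathscr L_f(\beta_k)/\mathscr L_f(\beta_n))$ for all $k<n$. Using this with $k=n_i$, the invariance of $\pi_l$ under $P_l$, and Jensen's inequality, we obtain

$$\|\pi_{n_i}P^{(n_i,n)}-\pi_n\|\le2(\beta_n-\beta_{n_i})\int f\,d\pi_{n_i}\le\frac{2\log8}C\int f\,d\pi_{n_i}.$$

The last integral tends to zero. ∎

**Example 1.** By Corollary 1.3, the widths $n^{-\gamma}$, $\gamma>0$, are admissible for the class $C^\alpha$ exactly when $\gamma\le1/(2-\alpha)$. For the class of all continuous energies they are admissible exactly when $\gamma\le\frac12$.

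Indeed, for $\gamma>\frac12$ they already fail for $C^\alpha$ with $\alpha$ small. For $\gamma\le\frac12$ take $Q_n=U_{\sigma_n}$ and $\beta_n=\log\log(3+\sum_{j\le n}\sigma_j^2)$. Theorem 4.1 then applies with $n_i=i+1$, $R_i=Q_{n_i}$, $\kappa_i=e^{-\beta_{n_i}\Delta f}$ and $\lambda_i=\sigma_{n_i}^2/2$. So the diffusive exponent is the correct one when no modulus of continuity is prescribed.

**Example 2.** Let $N=1$, $\sigma_n=n^{-\gamma}$ and $f=\mathcal B-\min\mathcal B$, where $\mathcal B$ is a Brownian path on $[0,1]$. Then the critical exponent is $\gamma=\frac23$.

Almost surely $f\in C^\alpha$ for every $\alpha<\frac12$. Hence, for $\gamma<\frac23$, Corollary 1.3 provides one choice of temperatures and generating distributions that converges to the minimum for almost every path.

Let $\gamma>\frac23$, and choose $\alpha<\frac12<\alpha'\le1$ with $\gamma\alpha(2-\alpha')/\alpha'>1$. Almost surely $f$ has a single zero, which is an interior point, and $f$ is monotone on no interval. So some interval $J$ with rational ends, to the left of the zero, has $b>0$ and $H>0$ in the notation of Theorem 2.3.

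Fix any such rational interval, and split one of its $2^j$ equal parts into $k$ equal pieces. By independence of the increments, the oscillation on that part is below $2^{-j\alpha'}$ with probability $O(2^{-jk(\alpha'-1/2)})$. Taking $k(\alpha'-\frac12)>1$, we see from the Borel–Cantelli lemma that the oscillation hypothesis of Theorem 2.3 holds almost surely. That theorem now applies with $c=0$. For almost every path, the process is trapped for all temperatures and all generating distributions of width at most $n^{-\gamma}$. We leave the case $\gamma=\frac23$ undecided.
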